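# The Bit Complexity of Mixed Precision Neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed precision solvers for neural ordinary differential equations feed low-precision vectors to the weight matrices and accumulate in high precision. A roundoff analysis tells us how accurate a given solver is, but not how many bits the problem requires. We determine this number, up to absolute constants and over all algorithms and number formats, for parabolic and Hamiltonian blocks with linear activation. Each matrix-vector product is charged the word length of its input. For a wide network, error $2^{-b}$ and horizon $T\ge b$, the optimal cost is $\Theta(T(b+\log T))$ for Hamiltonian blocks and $\Theta(\sqrt{Tb}+b^2)$ for parabolic blocks. In the first case, no form of scaling, stochastic rounding or error feedback saves more than a constant factor. In the second case, a new noise-shaping integrator reaches any accuracy on sufficiently stiff problems with eight bits per entry, using a number of products whose order is optimal even in exact arithmetic. The lower bounds carry over to ReLU networks. We also show that nonlinear parabolic blocks cost $O(\sqrt T)$ at every fixed accuracy.

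## 1. Introduction

Most of the work in evaluating a neural ODE goes into products with its weight matrices. Accelerators perform these products fastest when the operands are short and only the accumulator is long. It is therefore natural to ask how short the operands can be.

Celledoni, Owren, Ruthotto and Yang [4] develop explicit solvers and a backward pass on this principle. With unit roundoffs $u_{\rm L},u_{\rm H}$ and step size $h$, they bound the errors of states and gradients by $O(u_{\rm L})+O(u_{\rm H}/h)$, with constants that grow exponentially in the horizon. Because of the first term, they expect 8-bit formats to be difficult. They also observe, without proof, that low precision leaves the stable step sizes of a parabolic block unchanged. These findings concern particular solvers. They leave open whether the error floor belongs to the solver or to the differential equation.

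We show that the answer depends on the architecture. We compare the parabolic and Hamiltonian blocks of Ruthotto and Haber [23], and define the cost of an algorithm as the sum of the word lengths of its matrix inputs. For wide networks with linear activation, error $2^{-b}$ and horizon $T\ge b$, the orders of magnitude are as follows. The last column is new.

| Block | Products in exact arithmetic | Cost at full word length | Optimal cost |
|---|---|---|---|
| Hamiltonian | $T$ | $T(b+\log T)$ | $T(b+\log T)$ |
| Parabolic | $\sqrt{Tb}$ | $\sqrt{Tb}\,(b+\log T)$ | $\sqrt{Tb}+b^2$ |

Our contributions are the following.

1. **Lower bounds for all algorithms.** We prove lower bounds on precision that allow arbitrary formats, adaptivity, randomization and unlimited exact work between products. For Hamiltonian blocks, an algorithm with $O(T)$ products needs average word length $\Omega(b+\log T)$.

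2. **An optimal integrator for parabolic blocks.** We combine a damped two-step recurrence with noise shaping and a contour integral. For $T$ above a constant multiple of $b^3$, it uses $O(\sqrt{Tb})$ products of word length eight.

3. **Matching bounds in all parameters.** The upper and lower bounds agree up to absolute constants, jointly in the width, the horizon and the accuracy.

4. **Nonlinear blocks.** The lower bounds hold for ReLU activation. Parabolic blocks with any nondecreasing Lipschitz activation cost $O(\sqrt T)$ at fixed accuracy, without a logarithmic factor.

Section 2 defines the model and reviews earlier work. Section 3 presents the integrators. Section 4 states the main theorem and proves its linear parts. Section 5 discusses limitations, and Appendix A treats nonlinear parabolic blocks.

## 2. Background

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j(\cdot)$ for the $j$th largest singular value. Logarithms are to base two. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and $C$ denotes such a constant. The target error is $\varepsilon=2^{-b}$, and
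$$
\nu=\frac{b}{\log(2+b/T)}.
$$
Thus $\nu\asymp b$ when $T\gtrsim b$, and $T\lesssim\nu$ when $T\lesssim b$.

**Parabolic and Hamiltonian Blocks.** Let $F(y)=-K^\top\psi(Ky+\beta)$, with weights $K\in\mathbb R^{d\times d}$, bias $\beta$ and componentwise activation $\psi$. The two blocks are
$$
\begin{aligned}
\text{parabolic:}&\quad y'=F(y), && y(0)=x,\\
\text{Hamiltonian:}&\quad y'=F(p),\quad p'=-F(y), && (y(0),p(0))=(x,0).
\end{aligned}
$$
We normalize $\|K\|\le1$, so that the terminal time $T$ represents the physical horizon multiplied by the stiffness.

A block is *linear* if $\psi$ is the identity and $\beta=0$. With $A=K^\top K$, its terminal state is then
$$
y(T)=e^{-TA}x\qquad\text{or}\qquad y(T)+ip(T)=e^{iTA}x.
$$
The frozen-mask block in [4, Appendix A] is a linear parabolic block.

**Cost Model.** A *format* is a sequence of sets $\mathcal F_R\subset\mathbb R^d$, $R=1,2,\dots$, that do not depend on $K$ and satisfy $|\mathcal F_R|\le2^{Rd}$. A *product of word length $R$* takes $q\in\mathcal F_R$, returns $Kq$ and $K^\top q$ exactly, and costs $R$.

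An algorithm knows all data except $K$, which it accesses only through products. It chooses inputs and word lengths adaptively, by measurable rules. All other computation is exact and free. In particular, a common scale factor in $q$ is free. The cost of the algorithm is the largest total cost of any run.

This model describes a matrix unit with an ideal accumulator. It covers floating point and block formats, dynamic scaling, and the splitting of long operands into short ones [22]. We denote by $B_{\rm Ham}(d,T,b)$ and $B_{\rm par}(d,T,b)$ the least cost, over all formats and deterministic algorithms, of computing the terminal state of the linear block to error $\varepsilon$ for all $\|K\|\le1$ and $\|x\|\le1$. For randomized algorithms, error means root-mean-square error.

**Mixed Precision Time Integration.** The growth of roundoff in conservative systems has been studied since Brouwer [3]. Croci and Giles [6] show that stochastic rounding behaves much better for the heat equation, and Barad [2] separates the effects of rounding the state and the right-hand side. Grant [13] and Croci and Rosilho de Souza [7] preserve the order of Runge–Kutta methods by retaining some high-precision evaluations in every step. Gao et al. [11] quantize differences between successive activations. All these works analyze specified families of schemes.

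**Matrix-Vector Complexity.** In exact arithmetic, the number of products needed for an exponential is governed by polynomial approximation [1, 15]. Musco, Musco and Sidford [18] show that the Lanczos method attains these counts with logarithmic word length. The resulting cost is the degree multiplied by the word length.

Lower bounds on the number of exact products are due to Nemirovsky [19] and, for randomized algorithms, to Chewi et al. [5] and Dereziński, Epperly and Meyer [9]. They do not see the word length. Like [9], we hide a Haar-distributed matrix. Our additional step is to show that this matrix has no nearly invariant subspace spanned by short words. Hankel singular values enter the estimate, as they do in the roundoff theory of digital filters of Mullis and Roberts [17].

**Quantization with Feedback.** Our algorithms use noise shaping from sigma-delta modulation [8, 14], Nesterov's recurrence [20], and parabolic contours for the exponential [25]. Feedback of quantization errors has been combined with accelerated minimization in [12, 16], and Appendix A builds on that idea. Those works approximate a minimizer, whereas we need the state of a flow at a prescribed time.

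## 3. Mixed Precision Integration with Noise Shaping

All our algorithms use the integer format
$$
\mathcal F_R=\{q\in\mathbb Z^d:\|q\|\le 2^R\sqrt d/5\},\qquad R\ge4.
$$
The unit cubes centered at these points lie in a ball of radius $(2^R/5+1/2)\sqrt d$. Comparing volumes gives $|\mathcal F_R|\le(\sqrt{2\pi e}\,(2^R/5+1/2))^d\le2^{Rd}$.

Put $u=3\cdot2^{-R}$. The quantizer $Q_R$ rounds each entry of $v\ne0$ to the nearest multiple of $2u\|v\|/\sqrt d$, and $Q_R(0)=0$. The resulting integer vector has norm at most $(1/(2u)+1/2)\sqrt d$, so it belongs to $\mathcal F_R$. Hence one product of word length $R$ applies $K$ or $K^\top$ to $Q_R(v)$, and
$$
\|Q_R(v)-v\|\le u\|v\|.\tag{3.1}
$$

Our baseline is the classical Chebyshev method. Let $\gamma=-1$ for the parabolic block and $\gamma=i$ for the Hamiltonian block, and expand
$$
G(z)=\exp\big(\gamma T(2-z-z^{-1})/4\big)=\sum_{k\in\mathbb Z}c_kz^k.\tag{3.2}
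$$
Then $c_{-k}=c_k$ and $e^{\gamma TA}=c_0I+2\sum_{k\ge1}c_k\mathsf T_k(I-2A)$, where $\mathsf T_k$ is the $k$th Chebyshev polynomial. The baseline truncates this series and runs the three-term recurrence, replacing each $Av$ by $K^\top Q_R(KQ_R(v))$.

For stiff parabolic blocks we can do better. Only eigenvalues of $A$ below about $b/T$ affect the terminal state. In a second-order recurrence, these modes oscillate at frequencies below about $a=\sqrt{b/T}$. We move the quantization errors to higher frequencies, damp them there, and filter them out at the end.

Assume $T\ge400b$, so that $a\le1/20$. Set
$$
L=\lceil4\sqrt{Tb}\rceil,\qquad J=\lceil3b\rceil,\qquad \mu=e^{9aJ},\qquad R=\lceil\log(204\mu)\rceil.\tag{3.3}
$$
The feedback coefficients $N_j$ are defined by
$$
N_0(z)=\Big(\frac{1-z}{1-(1-9a)z}\Big)^J,\qquad N(z)=(1-z)^2N_0(z)=1+\sum_{j\ge1}N_jz^j.
$$
With $\omega=a+it$ and $z(\omega)=1-\omega/\sqrt{1+\omega^2}$, the output weights are the real numbers
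$$
h_k=\frac1\pi\int_{-2a}^{2a}\frac{\omega e^{T\omega^2}}{1+\omega^2}\,z(\omega)^k\,dt.\tag{3.4}
$$

**Algorithm 3.1. Noise-Shaped Parabolic Integrator**

1. Set $v_{-2}=v_{-1}=0$.
2. For $k=0,\dots,L-1$, compute
$$
\begin{aligned}
w_k&=2v_{k-1}-v_{k-2},\\
\tilde w_k&=w_k+\textstyle\sum_{j=1}^kN_je^{(1)}_{k-j}, & \hat w_k&=Q_R(\tilde w_k), & e^{(1)}_k&=\hat w_k-\tilde w_k,\\
\tilde o_k&=K\hat w_k+\textstyle\sum_{j=1}^kN_je^{(2)}_{k-j}, & \hat o_k&=Q_R(\tilde o_k), & e^{(2)}_k&=\hat o_k-\tilde o_k,\\
v_k&=w_k-K^\top\hat o_k+\delta_{k0}\,x.
\end{aligned}
$$
3. Return $\sum_{k<L}h_kv_k$.

The algorithm makes $2L$ products of word length $R=O(1+ab)$, so its cost is $O(\sqrt{Tb}+b^2)$. When $T/b^3$ exceeds an absolute constant, $\mu\le5/4$ and $R=8$.

## 4. Complexity Analysis

**Assumption 4.1.**

1. **Parameters.** We have $d\ge1$, $T\ge1$, $\|K\|\le1$, $\|x\|\le1$ and $b\ge b_0$, where $b_0$ is a sufficiently large absolute constant.
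2. **Nonlinear blocks.** The activation $\psi$ is nondecreasing and $1$-Lipschitz, $\|\psi(\beta)\|\le1$, and $F$ has a zero $y^*$ with $\|y^*\|\le1$.

**Theorem 4.2 (Main result).** *Under Assumption 4.1, the following hold.*

1. *For linear Hamiltonian blocks,*
$$B_{\rm Ham}(d,T,b)\asymp\min\{d,\ (T+\nu)(b+\log T)\}.$$
2. *For linear parabolic blocks,*
$$B_{\rm par}(d,T,b)\asymp\min\{d,\ \sqrt{Tb}+\nu b\}.$$
3. *The terminal state of a nonlinear parabolic block can be computed deterministically to error $\varepsilon$ at cost $O(\sqrt T\,\varepsilon^{-5})$.*

*The lower bound in part 1, and the lower bound $\min\{d,\nu b\}$ in part 2, also hold for randomized algorithms.*

To interpret the theorem, consider a wide Hamiltonian block and any solver with $O(T)$ products of word length $R$. Its worst-case error is at least $2^{-O(R)}$, and it cannot maintain the accuracy $2^{-b_0}$ beyond a horizon $2^{O(R)}$. At this amount of work, an error floor is thus a property of the equation. For stiff parabolic blocks, Algorithm 3.1 removes the floor. At a fixed horizon, both blocks cost $\Theta(b^2/\log b)$.

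The linear bounds also apply to backpropagation. The gradient of $c^\top y(T)$ with respect to the full initial state is $e^{-TA}c$ or $(\cos(TA)c,-\sin(TA)c)$, so computing it is the same problem.

The lower bounds extend to ReLU blocks. With zero bias, the weights
$$
\frac1{\sqrt2}\begin{pmatrix}K&0\\-K&0\end{pmatrix}
$$
give $F(y_1,y_2)=-\frac12(Ay_1,0)$. A product with input $(q_1,q_2)\in\mathcal F_R$ is determined by $Kq_1$ and $K^\top(q_1-q_2)$. These are two products of word length $2R+1$ in a suitable format on $\mathbb R^d$. At fixed accuracy and large width, ReLU blocks therefore cost $\Theta(\sqrt T)$ in the parabolic case and $\Omega(T\log T)$ in the Hamiltonian case.

We first analyze the two integrators.

**Lemma 4.3 (Baseline).** *There is an integer $s$ with $T+\nu\le s\lesssim T+\nu$ and $\sum_{|k|>s}|c_k|\le\varepsilon/2$. For both linear blocks, the baseline reaches error $\varepsilon$ at cost $O((T+\nu)(b+\log T))$.*

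*Proof.* For $|z|\ge1$ we have $|G(z)|\le e^{T|z|}$. Cauchy's estimate gives $|c_k|\le(eT/k)^k$ for $k\ge T$. Hence the tail is at most $2(eT/s)^s$ if $s\ge2eT$.

Take $s=\lceil C(T+\nu)\rceil$. Since $1+\nu/T\gtrsim\sqrt{2+b/T}$, a large $C$ ensures $s/(eT)\ge2\sqrt{2+b/T}$. Then $s\log(s/(eT))\ge Cb/2$, which proves the first claim.

By (3.1), each approximate product $Av$ has error at most $3u\|v\|$. Errors in the recurrence propagate through Chebyshev polynomials of the second kind, whose norms here are at most $s$. If $s^2u$ is small, induction bounds all iterate errors by $O(s^2u)$. Since $|c_k|\le1$, the roundoff error in the output is $O(s^3u)$. A word length $O(b+\log s)=O(b+\log T)$ suffices. ∎

For Algorithm 3.1, let $E_l(z)=\sum_{k<L}e_k^{(l)}z^k$ for $l=1,2$, and let $\chi(\lambda,z)=(1-\lambda)(1-z)^2+\lambda$. Define
$$
\begin{aligned}
V^0(z)&=\chi(A,z)^{-1}x=\textstyle\sum_kv_k^0z^k,\\
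\Delta(z)&=-N(z)\chi(A,z)^{-1}K^\top\big(KE_1(z)+E_2(z)\big)=\textstyle\sum_k\Delta_kz^k.
\end{aligned}
$$

**Lemma 4.4 (Stability).** *We have $v_k=v_k^0+\Delta_k$ for $k<L$. Moreover,*
$$
\|v_k^0\|\le k+1,\qquad \sum_{k\ge0}\|\Delta_k\|^2\le L^3,\qquad \|\Delta(z)\|\le L^2|N_0(z)|\quad(|z|<1).
$$

*Proof.* Modulo $z^L$, the sequences $\hat w_k-w_k$ and $\hat o_k-K\hat w_k$ have generating functions $NE_1$ and $NE_2$. If $V$ is the generating function of $v_k$, that of $w_k$ is $(2z-z^2)V$. The recurrence therefore reads
$$
\chi(A,z)V=x-NK^\top(KE_1+E_2)\pmod{z^L},
$$
which gives the first claim. For $\lambda\in[0,1]$ we can factor $\chi=(1-\alpha z)(1-\bar\alpha z)$ with $|\alpha|^2=1-\lambda$. Thus $\chi\ne0$ for $|z|<1$, and $\|v_k^0\|\le k+1$.

For $|z|<1$, the number $\xi=1/(1-z)$ has real part greater than $1/2$, and
$$
\frac{\chi(\lambda,z)}{(1-z)^2}=\big(\sqrt\lambda\,\xi+i\sqrt{1-\lambda}\big)\big(\sqrt\lambda\,\xi-i\sqrt{1-\lambda}\big).
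$$
Both factors have modulus at least $\sqrt\lambda/2$. Their squared moduli average to $\lambda|\xi|^2+1-\lambda\ge1/4$, so one of them has modulus at least $1/2$. The singular value decomposition of $K$ now gives
$$
\|(1-z)^2\chi(A,z)^{-1}K^\top\|\le4.\tag{4.1}
$$
On the unit disk we also have $|N_0|\le(1-9a/2)^{-J}\le\mu$, and hence $|N|\le4\mu$ and $|N-1|\le5\mu$.

Write $\|v\|_L^2=\sum_{k<L}\|v_k\|^2$ and $\mathcal E=\|e^{(1)}\|_L+\|e^{(2)}\|_L$. By Parseval's identity and (4.1), the full sequence $(\Delta_k)$ has $\ell^2$ norm at most $4\mu\mathcal E$. Therefore $\|w\|_L\le3\|v\|_L\le3L^{3/2}+12\mu\mathcal E$. It follows that $\|\tilde w\|_L$ and $\|\tilde o\|_L$ are each at most $3L^{3/2}+17\mu\mathcal E$. By (3.1),
$$
\mathcal E\le u\,(6L^{3/2}+34\mu\mathcal E).
$$
The choice (3.3) ensures $68\mu u\le1$, so $4\mu\mathcal E\le L^{3/2}$. This proves the $\ell^2$ bound. The pointwise bound follows from (4.1) and $\|E_1(z)\|+\|E_2(z)\|\le\sqrt L\,\mathcal E$. ∎

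**Lemma 4.5 (Accuracy).** *The output of Algorithm 3.1 is within $\varepsilon$ of $e^{-TA}x$.*

*Proof.* Cauchy's formula on the parabola $\{\omega^2:\operatorname{Re}\omega=a\}$ gives
$$
e^{-TA}x=\frac1\pi\int_{\mathbb R}\omega e^{T\omega^2}(\omega^2+A)^{-1}x\,dt.
$$
Partial fractions show that $|\omega/(\omega^2+\lambda)|\le1/a$ for $\lambda\ge0$. Also $|e^{T\omega^2}|=e^{b-Tt^2}$. The range $|t|>2a$ therefore contributes at most $e^{-3b}$.

Let $|t|\le2a$ and $z=z(\omega)$. Then $\chi(\lambda,z)=(\omega^2+\lambda)/(1+\omega^2)$, so $(\omega^2+A)^{-1}x=V^0(z)/(1+\omega^2)$. By (3.4), the remaining error is at most
$$
3a^2e^b\max_{|t|\le2a}\Big\|V^0(z)-\sum_{k<L}v_kz^k\Big\|.\tag{4.2}
$$
Since $a\le1/20$, we have $|1-z-\omega|\le|\omega|^3\le0.03a$. This gives $|1-z|\le3a$ and $|z|^2\le1-a$. It also gives $|1-(1-9a)z|\ge6a$, and so $|N_0(z)|\le2^{-J}$.

By Lemma 4.4 and the Cauchy–Schwarz inequality, the norm in (4.2) is at most
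$$
\|\Delta(z)\|+\sum_{k\ge L}(k+1+\|\Delta_k\|)|z|^k\ \lesssim\ L^2\big(2^{-J}+e^{-aL/2}\big),
$$
where we used $aL\ge1$. Since $4b\le aL\le5b$, the total error is $O\big(b^2e^b(2^{-3b}+e^{-2b})\big)$. This is below $2^{-b}$ for $b\ge b_0$. ∎

We turn to the lower bounds. The proof has two halves. An accurate algorithm must query a subspace that is nearly invariant in many directions (Lemmas 4.6 and 4.8). A small bit budget provides too few subspaces for this to happen (Lemma 4.7).

Let $n=\lfloor d/2\rfloor$ and identify $\mathbb R^{2n}$ with $\mathbb C^n$. If $d$ is odd, the matrix will vanish on the last coordinate, which we discard. Fix a unit vector $x$, draw $U$ from the Haar measure on the unitary group, and take
$$
K=(I-U)/2.
$$
The real transpose of $K$ is $(I-U^*)/2$. Hence $\|K\|\le1$ and $e^{\gamma TA}=G(U)$.

Let $G_s$ be the truncation of (3.2) from Lemma 4.3. In Lemmas 4.6 and 4.8, the $c_k$ are its coefficients, so $c_k=0$ for $|k|>s$. Consider a randomized algorithm of cost $B$ and error $\varepsilon$. In the Hamiltonian case, we combine its two outputs into $y+ip\in\mathbb C^n$, which multiplies the error by at most $\sqrt2$. Averaging over $U$ and fixing the random seed, we obtain a deterministic algorithm whose output $\hat y$ satisfies
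$$
\mathbb E\|\hat y-G_s(U)x\|^2\le\eta^2,\qquad\eta=2\varepsilon.\tag{4.3}
$$

Put $m=B+1$, and suppose for now that $n\ge5m$. To each possible sequence of inputs, assign a complex subspace $\mathcal D$ of dimension $m$ that contains $x$ and these inputs. There are at most $2^B$ sequences of word lengths, so the number of such subspaces is at most
$$
2^{B(d+1)}\le2^{3nm}.\tag{4.4}
$$
For the subspace $\mathcal D$ of the actual run, let $P$ be the orthogonal projection onto $\mathcal D+U^*\mathcal D$, and let $W=UP$. Define
$$
t_k=\sum_{j\ge0}c_{k+j}U^jx,\qquad \tilde t_k=\sum_{j\ge0}c_{k+j}W^jx,\qquad \ell_k=(I-P)\tilde t_k.
$$
The $t_k$ are the intermediate vectors of Horner's rule. The $\ell_k$ measure how much of the computation leaks out of the subspace on which $U$ is known.

**Lemma 4.6 (Leakage).** *We have*
$$
\mathbb E\sum_{k=1}^s\|\ell_k\|^2\le\eta^2,\qquad \mathbb E\sum_{k=1}^s\|t_k-\tilde t_k\|^2\le s\eta^2.
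$$

*Proof.* Fix an input sequence and its subspace $\mathcal D$. For $|\zeta|=1$, put
$$
U_\zeta=U\big(P+\zeta(I-P)\big).
$$
Conditionally on $U^*|_{\mathcal D}$, the projection $P$ is fixed, and $U$ is a uniformly distributed isometry from $(U^*\mathcal D)^\perp$ onto $\mathcal D^\perp$. The right factor is unitary and fixes $U^*\mathcal D$ pointwise. Hence $U\mapsto U_\zeta$ preserves Haar measure.

This map changes neither $U|_{\mathcal D}$ nor $U^*|_{\mathcal D}$. It therefore preserves the event that the algorithm uses the given input sequence. On that event it also preserves $\hat y$, $W$, $\tilde t_k$ and $\ell_k$. Summing over input sequences, we may replace $U$ by $U_\zeta$ in all expectations and average over $\zeta$.

The recurrences $t_k=c_kx+Ut_{k+1}$ and $\tilde t_k=c_kx+W\tilde t_{k+1}$ give
$$
t_k(U_\zeta)-\tilde t_k=\sum_{j\ge1}U_\zeta^j\ell_{k+j},\qquad k\ge0.
$$
For $j\ge1$, the average of $U_\zeta^j$ over the circle is $W^j$. In other words, the family $U_\zeta$ is a unitary dilation of $W$ [24]. Since $W\ell_k=0$, all cross terms average to zero, and
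$$
\operatorname{avg}_\zeta\|t_k(U_\zeta)-\tilde t_k\|^2=\sum_{j>k}\|\ell_j\|^2.\tag{4.5}
$$

Now write
$$
G_s(U_\zeta)x-\hat y=\big[t_0(U_\zeta)-\tilde t_0\big]+\Big[\tilde t_0-\hat y+\sum_{k\ge1}c_{-k}(U_\zeta^*)^kx\Big].
$$
The first bracket is a polynomial in $\zeta$ without constant term, and the second is a polynomial in $\bar\zeta$. They are orthogonal on the circle. Thus (4.3) and (4.5) with $k=0$ give the first claim. Summing (4.5) over $k$ gives the second. ∎

For a subspace $\mathcal D$, let $\Pi$ be the orthogonal projection onto $\mathcal D^\perp$, and define
$$
M:\mathcal D\times\mathcal D\to\mathcal D^\perp,\qquad M(q,q')=\Pi(Uq+U^*q').
$$
Clearly $\|M\|^2\le2$.

**Lemma 4.7 (Volume).** *With probability at least $15/16$, every subspace counted in (4.4) satisfies $\det(M^*M)\ge2^{-36m}$.*

*Proof.* Let $n'\ge4m$. Fix an $m$-dimensional subspace of $\mathbb C^{n'}$, and project a uniformly random orthonormal $m$-frame onto its complement. Let $\delta$ be the Gram determinant of the projected vectors.

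By Gram–Schmidt, $\delta=\prod_j\beta_j$, where $\beta_j$ is the squared distance of the $j$th frame vector from the span of the fixed subspace and the earlier vectors. Given the earlier vectors, $\beta_j$ almost surely has the distribution $\mathrm{Beta}(n'-m-j+1,m)$. Since $\beta_j\le1$ and $n'/2\le n'-m-j$, its conditional moments satisfy
$$
\mathbb E\,\beta_j^{-n'/2}\le\mathbb E\,\beta_j^{-(n'-m-j)}=\binom{n'-j}{m}\le2^{n'}.
$$
Markov's inequality gives
$$
\mathbb P(\delta\le2^{-12m})\le2^{-5n'm}.\tag{4.6}
$$

Fix $\mathcal D$ and write $M=[M_1\ M_2]$. If $U_{\mathcal D}$ is the compression of $U$ to $\mathcal D$, then $M_1^*M_1=I-U_{\mathcal D}^*U_{\mathcal D}$ and $M_2^*M_2=I-U_{\mathcal D}U_{\mathcal D}^*$. These matrices have the same determinant $\delta_1$, which satisfies (4.6) with $n'=n$.

By the Schur complement formula, $\det(M^*M)=\delta_1^2\delta_2$. Here $\delta_2$ is the Gram determinant of an orthonormal basis of $\operatorname{ran}M_2$ after projection off $\operatorname{ran}M_1$. Multiplying $U$ on the right by a unitary matrix that fixes $\mathcal D$ pointwise leaves $M_1$ unchanged and rotates $M_2$ arbitrarily within $\mathcal D^\perp$. Thus $\delta_2$ satisfies (4.6) with $n'=n-m\ge4n/5$.

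By (4.4), the total failure probability is at most $2\cdot2^{3nm}2^{-4nm}\le1/16$. ∎

**Lemma 4.8 (Bit count).** *Let $H=(c_{j+k})_{0\le j<s,\,1\le k\le s}$. Let $r$ be an integer with $1\le r\le s/4$, and put $\sigma=\sigma_{4r}(H)$. If $\sigma\ge24\eta\sqrt{s/r}$ and $n\ge29s^2/r$, then (4.3) implies*
$$
B+1\ge\min\Big\{\frac n5,\ \frac r{19}\log\frac{\sigma\sqrt r}{23\eta}\Big\}.
$$

*Proof.* We may assume $n\ge5m$. Form the $n\times s$ matrices
$$
X=[x,Ux,\dots,U^{s-1}x],\quad Y=[t_k]_{k=1}^s=XH,\quad \tilde Y=[P\tilde t_k]_{k=1}^s,\quad \Lambda=[\ell_k]_{k=1}^s.
$$
For $k\ge1$, a Haar unitary matrix satisfies $\mathbb E|\operatorname{tr}U^k|^2=\min\{k,n\}$ [10]. By conjugation invariance we may average over $x$, which gives
$$
\mathbb E|x^*U^kx|^2=\frac{n+\min\{k,n\}}{n(n+1)}\le\frac2n.
$$
Hence $\mathbb E\|X^*X-I\|_F^2\le2s^2/n$. By Markov's inequality and Lemmas 4.6 and 4.7, there is a $U$ for which $\det(M^*M)\ge2^{-36m}$ and
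$$
\|\Lambda\|_F^2\le8\eta^2,\qquad \sum_{k=1}^s\|t_k-\tilde t_k\|^2\le8s\eta^2,\qquad \|X^*X-I\|_F^2\le16s^2/n.
$$
Fix this $U$. The first two inequalities give $\|Y-\tilde Y\|_F\le6\eta\sqrt s$. By the third, at most $r$ singular values of $X$ are below $1/2$, so $\sigma_{3r}(Y)\ge\sigma/2$. Weyl's inequality yields
$$
\sigma_{2r}(\tilde Y)\ge\sigma/2-6\eta\sqrt{s/r}\ge\sigma/4.
$$

Write $P\tilde t_k=q_k+U^*q_k'$ with $q_k,q_k'\in\mathcal D$ and $q_{s+1}=q'_{s+1}=0$. The recurrence for $\tilde t_k$ becomes
$$
q_k+U^*q_k'+\ell_k=c_kx+Uq_{k+1}+q'_{k+1}.
$$
Applying $\Pi$ gives $\ell_k=M(q_{k+1},-q_k')$. Thus $MZ=\Lambda$, where $Z$ has the columns $(q_{k+1},-q_k')$. Furthermore,
$$
\tilde Y=[q_1,0,\dots,0]+[0,q_2,\dots,q_s]+U^*[q_1',\dots,q_s'].
$$
The first term has rank at most one. Each of the others arises from $Z$ by multiplication with contractions. Therefore $\sigma_{2r}(\tilde Y)\le2\sigma_r(Z)$, and $\sigma_r(Z)\ge\sigma/8$.

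Let $f_1,\dots,f_r$ be leading left singular vectors of $Z$. From $MZ=\Lambda$ we get $\sum_j\|Mf_j\|^2\le512\eta^2/\sigma^2$. Extend these vectors to an orthonormal basis of $\mathcal D\times\mathcal D$. Hadamard's inequality and the arithmetic–geometric mean inequality give
$$
2^{-36m}\le\det(M^*M)\le\Big(\frac{512\eta^2}{r\sigma^2}\Big)^r2^{2m}.
$$
Taking logarithms proves the claim. ∎

It remains to estimate $\sigma$. Let $H_\infty=(c_{j+k})_{j\ge0,\,k\ge1}$ be formed from the untruncated series (3.2). Its singular values differ from those of $H$ by at most $\sum_{k>s}|c_k|\le\varepsilon$.

**Lemma 4.9 (Singular values).**

1. *For the Hamiltonian block and $1\le j\le T/30$, we have $\sigma_j(H_\infty)\ge1/8$.*
2. *For both blocks and every $r\ge1$, we have $\sigma_{4r}(H_\infty)\ge e^{-T}(T/(64r))^{16r}$.*

*Proof.* For part 1, put $\tau=T/2\ge1$. Then $G(e^{i\phi})=e^{i\tau(1-\cos\phi)}$ has modulus one, so $\|H_\infty\|\le1$. Parseval's identity for the first two derivatives gives
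$$
\sum_kk^2|c_k|^2=\frac{\tau^2}2,\qquad \sum_kk^4|c_k|^2=\frac{3\tau^4}8+\frac{\tau^2}2\le\tau^4.
$$
By Hölder's inequality, $\|H_\infty\|_F^2=\frac12\sum_k|k||c_k|^2\ge\tau/6$. The rows with index at least $\lceil\tau\rceil$ contribute at most
$$
\sum_{k\ge1}(k-\tau)_+|c_k|^2\le\sum_{k\ge1}\frac{k^2}{4\tau}|c_k|^2=\frac\tau{16}.
$$
The remaining rows form a matrix of rank at most $2\tau$, norm at most one, and squared Frobenius norm at least $\tau/10$. At least $\tau/10-2\tau/64\ge\tau/15$ of its singular values must exceed $1/8$.

For part 2, put $\theta=-\gamma T/4$, so that $G(z)=e^{-2\theta}e^{\theta/z}e^{\theta z}$. With the shift $(Sv)_j=v_{j+1}$, this gives
$$
H_\infty=e^{-2\theta}e^{\theta S}H_0,\qquad H_0=\Big(\frac{\theta^{j+k}}{(j+k)!}\Big)_{j\ge0,\,k\ge1}.
$$
Hence $\sigma_j(H_\infty)\ge e^{-3T/4}\sigma_j(H_0)$. Also $\|H_0\|\le e^{T/4}$.

Consider the leading $l\times l$ minor of $H_0$. Remove the powers of $\theta$ and multiply row $j$ by $(l+j)!$. Column $k$ becomes a monic polynomial in $j$ of degree $l-k$. By Vandermonde's formula, the minor therefore has modulus
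$$
|\theta|^{l^2}\prod_{j=0}^{l-1}\frac{j!}{(l+j)!}\ge\Big(\frac T{8l}\Big)^{l^2}.
$$
For $l=8r$, this modulus is at most $\prod_{j\le8r}\sigma_j(H_0)\le e^{rT}\sigma_{4r}(H_0)^{4r}$. The claim follows. ∎

The last ingredient is a classical bound in exact arithmetic. We include Nemirovsky's argument [19] for completeness.

**Lemma 4.10 (Number of products).** *Let $T\ge4b$. Suppose that a deterministic algorithm solves the linear parabolic problem with $m$ products, whose inputs may be arbitrary real vectors. If $d\ge2m+3$, then $m\gtrsim\sqrt{Tb}$.*

*Proof.* Let $\delta$ be the error of best uniform approximation of $g(\lambda)=e^{-T\lambda^2}$ on $[-1,1]$ by polynomials of degree $2m+1$. Give the $2m+3$ alternation points $\lambda_j$ probabilities proportional to $\prod_{l\ne j}|\lambda_j-\lambda_l|^{-1}$. For this measure, the alternating residual is orthogonal to these polynomials, so the best $L^2$ error is also $\delta$.

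Let $K$ act as the tridiagonal Jacobi matrix of this measure on orthonormal vectors $f_1=x,f_2,\dots,f_{2m+3}$, and as zero on their complement. We choose the vectors during the run. At the $j$th product, choose $f_{2j}$ so that the input lies in $\operatorname{span}(f_1,\dots,f_{2j})$, and then choose any $f_{2j+1}$. This determines the answer. At the end, choose $f_{2m+2}$ so that the output lies in $\operatorname{span}(f_1,\dots,f_{2m+2})$. The output is then a polynomial in $K$ of degree at most $2m+1$ applied to $x$. Hence $\delta\le\varepsilon$.

The best approximation is even, so it equals $\varphi(\lambda^2)$ with $\deg\varphi\le m$. With $a=\sqrt{b/T}\le1/2$, we have $|\varphi|\le2\varepsilon$ on $[a^2,1]$ and $\varphi(0)\ge1/2$. The extremal property of Chebyshev polynomials gives $1/2\le2\varepsilon\big(\frac{1+a}{1-a}\big)^m\le2\varepsilon e^{3am}$. Thus $m\gtrsim b/a$. ∎

We can now assemble the main result.

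*Proof of Theorem 4.2.* Part 3 is proved in Appendix A.

*Upper bounds.* Products with the $d$ unit vectors reveal $K$ at cost $4d$. Lemma 4.3 gives the other upper bound in part 1. It also covers part 2 when $T<400b$, since its cost is then $O(\nu b)$. For $T\ge400b$, use Algorithm 3.1 and Lemma 4.5.

*Lower bounds.* The optimal cost is nondecreasing in $b$, and also in $T$ because $K$ can be scaled down. It is at least one, as the matrices $0$ and $T^{-1/2}I$ show. It therefore suffices to bound $B+1$. We first assume that $d$ exceeds a large constant multiple of $T+\nu$ in the Hamiltonian case, and of $\nu$ in the parabolic case.

For the Hamiltonian block with $T\ge b$, take $r=\lfloor T/120\rfloor$. Then $s\asymp r\asymp T$, and Lemma 4.9 gives $\sigma\ge1/10$. The hypotheses of Lemma 4.8 hold for $b\ge b_0$, and
$$
B\gtrsim\min\{d,\ T(b+\log T)\}.
$$

For either block with $T\le b/20$, take $r=\lfloor\nu/200\rfloor$. Then $s\asymp r\asymp\nu$, and Lemma 4.9 gives
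$$
\sigma+\varepsilon\ge e^{-T}(T/b)^{16r}\ge2^{-b/4}.
$$
Lemma 4.8 yields
$$
B\gtrsim\min\{d,\nu b\}.\tag{4.7}
$$
If $T>b/20$, reducing the horizon to $b/20$ changes $\nu$ by at most a constant factor. So (4.7) holds for every $T$. For $T\le b$ we have $(T+\nu)(b+\log T)\asymp\nu b$, which completes the Hamiltonian bound in large dimension.

If the assumption on $d$ fails, move $(T,b)$ along the segment toward $(1,b_0)$. Either the assumption becomes an equality at some point, where the bounds just proved give $B\gtrsim d$, or $d$ is bounded by an absolute constant. This removes the assumption. All arguments so far apply to randomized algorithms.

Finally, Lemma 4.10 gives $B_{\rm par}\gtrsim\min\{d,\sqrt{Tb}\}$ for $T\ge4b$. For $T<4b$, this bound follows from (4.7). Together with (4.7), it proves part 2. ∎

## 5. Discussion

Linear parabolic and Hamiltonian blocks are both nonexpansive, so a worst-case perturbation bound treats them alike. Their precision requirements are nevertheless different. A Hamiltonian trajectory passes through about $T$ independent directions, and each must be presented to the matrix unit accurately. Precision therefore multiplies the number of products. A stiff parabolic problem needs many products for reasons of stability, and the required accuracy can be spread across them. There, precision only adds to the cost. For the question about 8-bit formats raised in [4], the answer is positive for sufficiently stiff linear parabolic blocks. It is negative for long Hamiltonian trajectories unless the number of products per unit time grows.

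The results have limits. The model charges for input bits only, and treats the accumulator and vector operations as exact. The upper bounds solve the equation defined by the stored weights, whatever their precision, while the hard instances have generic real weights. Our integer format bounds the average number of bits per entry, so single entries may exceed the range of a fixed-width type. The constants in the lower bounds, including $b_0$, are far from practical values, and we have not tested the integrators numerically. The lower bound $\sqrt{Tb}$ is proved here only for deterministic algorithms.

For nonlinear parabolic blocks, we have determined the dependence on $T$ but not on $\varepsilon$. Further open cases are time-dependent weights, gradients with respect to the weights, and weakly damped Hamiltonian blocks. The last would show how much dissipation is needed to pass from the multiplicative law to the additive one.

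## Appendix A. Nonlinear Parabolic Blocks

We prove part 3 of Theorem 4.2. Under Assumption 4.1, $F=-\nabla f$ with $f(y)=h(Ky)$, where $h$ is convex and $\nabla h(v)=\psi(v+\beta)$ is $1$-Lipschitz. Normalize $\min f=f(y^*)=0$. We use implicit Euler steps
$$
\operatorname{prox}_\tau(c)=\operatorname*{argmin}_y\ f(y)+\frac{\|y-c\|^2}{2\tau}
$$
and solve them by a quantized version of Nesterov's method; compare [12, 16, 20]. Both $\operatorname{prox}_\tau$ and $I-\operatorname{prox}_\tau$ are nonexpansive, and $\operatorname{prox}_\tau(y^*)=y^*$.

### A.1. One implicit step

Suppose that $Kp$ is known. For any vector $v$ and tolerance $\delta>0$, one product of word length $R=O(\log(2+\|v-p\|/\delta))$ provides
$$
\operatorname{track}_K(v;p,\delta)=p+Q_R(v-p),
$$
which lies within $\delta$ of $v$, together with its exact image under $K$. We define $\operatorname{track}_{K^\top}$ in the same way.

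**Lemma A.1 (Implicit step).** *Let $\|c-y^*\|\le3$, and suppose that $Kc$ is known. For every $\tau>0$ and integer $L\ge1$, we can compute at cost $O(L)$ a vector within $C\sqrt{1+\tau}/L$ of $\operatorname{prox}_\tau(c)$, together with its image under $K$.*

*Proof.* If $\tau<1$, replace $(\psi,\tau)$ by $(\tau\psi,1)$. We may thus assume $\tau\ge1$. Let $\Phi$ be the objective of the implicit step and $x^*$ its minimizer, so that $\|c-x^*\|\le3$. For iterates $x_k$, write
$$
s_k=\psi(Kx_k+\beta),\quad g_k=\nabla\Phi(x_k)=K^\top s_k+\frac{x_k-c}\tau,\quad \Sigma_k=\sum_{j=1}^kjs_j,\quad \Gamma_k=\sum_{j=1}^kjg_j.
$$
Put $\delta=L^{-1/2}$ and $x_1=c$. Let $s_0$ and all hatted quantities with index zero vanish. For $k=1,\dots,L-1$, compute
$$
\begin{aligned}
\hat s_k&=\operatorname{track}_{K^\top}(s_k;\ \hat s_{k-1},\ \delta/k),\\
\hat\Sigma_k&=\operatorname{track}_{K^\top}(\Sigma_k;\ \hat\Sigma_{k-1}+k\hat s_k,\ \delta),\\
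\hat g_k&=\operatorname{track}_K\big(K^\top\hat s_k+(x_k-c)/\tau;\ 0,\ \delta/k\big),\\
\hat\Gamma_k&=\operatorname{track}_K\big(K^\top\hat\Sigma_k+\textstyle\sum_{j\le k}j(x_j-c)/\tau;\ \hat\Gamma_{k-1}+k\hat g_k,\ \delta\big),\\
x_{k+1}&=\tfrac k{k+2}(x_k-\hat g_k/4)+\tfrac2{k+2}(c-\hat\Gamma_k/32).
\end{aligned}
$$
Each $Kx_k$ is known by linearity. We have $\|\hat g_k-g_k\|\le2\delta/k$ and $\|\hat\Gamma_k-\Gamma_k\|\le2\delta$. The second and fourth calls quantize vectors of norm at most $5\delta$, so they cost $O(1)$. The cost of iteration $k$ is therefore
$$
O\big(1+k(\|s_k-s_{k-1}\|+\|g_k\|)/\delta\big).\tag{A.1}
$$

Let $n_k=k(k+1)/2$ and $z_k=c-\Gamma_k/32$. Then
$$
n_{k+1}x_{k+1}=n_k(x_k-g_k/4)+(k+1)z_k+n_{k+1}e_k,\qquad\|e_k\|\le\delta/k.
$$
Put $D_k=\|s_{k+1}-s_k\|^2+\|x_{k+1}-x_k\|^2/\tau$. Convexity and smoothness of $h$ give
$$
\begin{aligned}
\Phi(x_{k+1})-\Phi(x_k)&\le\langle g_{k+1},x_{k+1}-x_k\rangle-D_k/2,\\
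\Phi(x_{k+1})-\Phi(x^*)&\le\langle g_{k+1},x_{k+1}-x^*\rangle.
\end{aligned}
$$
Add these inequalities with weights $n_k$ and $k+1$. For $\Psi_k=n_k(\Phi(x_k)-\Phi(x^*))+16\|z_k-x^*\|^2$, we obtain
$$
\Psi_{k+1}-\Psi_k\le-\frac{n_k}4\langle g_{k+1},g_k\rangle+n_{k+1}\langle g_{k+1},e_k\rangle+\frac{(k+1)^2}{64}\|g_{k+1}\|^2-\frac{n_k}2D_k.
$$
Since $\|g_{k+1}-g_k\|^2\le2D_k$, we have $-\langle g_{k+1},g_k\rangle\le-\frac12\|g_{k+1}\|^2+D_k$. Using $(k+1)^2\le4n_k$, $n_{k+1}\le3n_k\le3k^2$ and Young's inequality, we get
$$
\Psi_{k+1}-\Psi_k\le-\frac{n_k}{32}\big(\|g_{k+1}\|^2+D_k\big)+72\delta^2.
$$
The quantities $\Psi_1$, $\|g_1\|$ and $\|s_1\|$ are $O(1)$, and $L\delta^2=1$. Summation gives
$$
\Psi_L=O(1),\qquad\sum_{k\le L}k^2\big(\|g_k\|^2+\|s_k-s_{k-1}\|^2\big)=O(1).
$$
By the Cauchy–Schwarz inequality, the costs (A.1) sum to $O(L)$. Strong convexity gives $\|x_L-x^*\|^2\le2\tau\Psi_L/n_L=O(\tau/L^2)$. ∎

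### A.2. Time stepping

Choose an integer $k_*$ and a number $\kappa\asymp\varepsilon^2$ with $\kappa\le\varepsilon^2/36$ and $(1+\kappa)^{k_*}=1+T$. Put $t_k=(1+\kappa)^k-1$ and $\tau_k=t_k-t_{k-1}$. Let $y_0=x$ and $y_k=\operatorname{prox}_{\tau_k}(y_{k-1})$, and let $Y(t)$ be the piecewise linear interpolant.

We estimate the discretization error as in [21]. On $(t_{k-1},t_k)$ we have $Y'=-\nabla f(y_k)$, and so
$$
\begin{aligned}
\tfrac12\tfrac d{dt}\|y-Y\|^2&=\langle\nabla f(y),Y-y\rangle+\langle\nabla f(y_k),y-y_k\rangle-(t_k-t)\|\nabla f(y_k)\|^2\\
&\le f(Y)-f(y_k)\le\frac{t_k-t}{\tau_k}\big(f(y_{k-1})-f(y_k)\big).
\end{aligned}
$$
Convexity also gives $2\tau_kf(y_k)\le\|y_{k-1}-y^*\|^2-\|y_k-y^*\|^2$. We integrate and sum by parts, using $\tau_1=\kappa$ and $\tau_{k+1}=(1+\kappa)\tau_k$. This yields
$$
\|y(T)-y_{k_*}\|^2\le\kappa f(x)+\kappa\sum_k\tau_kf(y_k)\le\kappa\|x-y^*\|^2\le\varepsilon^2/9.
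$$

Start the computation from $\operatorname{track}_K(x;0,\varepsilon/3)$, which costs $O(b)$. Put $\rho_k=((1+t_k)/(1+T))^{1/4}$, so that $\sum_k\rho_k=O(1/\kappa)$. Apply Lemma A.1 in step $k$ with a tolerance $\varepsilon_k\asymp\varepsilon\kappa\rho_k$ chosen so that $\sum_k\varepsilon_k\le\varepsilon/3$.

By nonexpansiveness, each computed state is within $2\varepsilon/3$ of $y_k$, and $\|y_k-y^*\|\le2$. Hence the hypothesis of Lemma A.1 holds at every step, and the final error is at most $\varepsilon$. The total cost is
$$
O\Big(b+\sum_k\frac{\sqrt{1+t_k}}{\varepsilon_k}\Big)=O\Big(b+\frac{\sqrt T}{\varepsilon\kappa}\sum_k\rho_k\Big)=O(\sqrt T\,\varepsilon^{-5}).
$$
This completes the proof of Theorem 4.2. ∎
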